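# Switching Latent Bandits without the Rank Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a bandit whose reward distributions are selected by a hidden Markov chain on $S$ states. The known guarantees for learning its transition matrix need an observation matrix of rank $S$. We remove this condition for *sticky* chains, which keep every state with probability at least a constant larger than $1/2$.

For every known observation model, we determine the sample complexity up to a polynomial. When the mean rewards of the states are only pairwise $\Delta$-separated, we learn both the transition and the observation model in time $S^{O(1/\Delta)}$ times a polynomial in the other parameters. This exponent is optimal up to a factor $\log(1/\Delta)$. The same method learns sticky hidden Markov models with separated emissions in polynomial time, even with dense transitions and $O(\log S)$ symbols. The main tool is a signed subsampling scheme that freezes the hidden state in expectation. Stickiness cannot be replaced by good conditioning of the transition matrix, under which $\exp(\Omega(\sqrt S))$ steps may be needed.

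## 1 Introduction

In a Multi-Armed Bandit, a learner repeatedly pulls an arm and receives a random reward. In many applications the rewards depend on a regime that is hidden and changes over time. Russo, Metelli and Restelli (2024) model this as a *Switching Latent Bandit*: a Markov chain with unknown transition matrix $P$ moves among $S$ bandits, which are described by a known observation matrix $O$. They estimate $P$ from consecutive pairs of rewards by inverting $O\otimes O$.

The smallest singular value $\sigma_{\min}(O)$ governs their theory. It controls the error, guides the selection of arms, and underlies their open question on discretizing continuous rewards. For it to be positive, one needs at least $S-1$ Bernoulli arms, although $O(\log S)$ arms can tell $S$ *fixed* regimes apart. Over all ergodic chains the rank condition is unavoidable, since independent states reveal only a mixture of the columns of $O$. Regimes, however, usually persist. In the MovieLens experiment of Russo et al., the self-loop probabilities are about $0.98$.

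We ask which observation models allow a persistent chain to be learned, and at what cost. Treating a block of steps as one regime works only if the switching probability vanishes as $S$ grows. At a constant switching probability, such as $0.49$, a block long enough to identify a state contains many switches at unknown times. We show that their effect can be cancelled without locating them.

**Contributions and Outline** Sections 2–4 cover related work, preliminaries and the setting. Section 5 gives the algorithms, and Section 6 states the following results.

- A single quantity $\mathcal H_p(O)$, defined by the non-switching bandit and the switching probability $p$, determines the sample complexity for every $O$ up to a polynomial (Theorem 6.1).
- Under pairwise separation, learning takes polynomial time even when $O$ is unknown (Theorem 6.2). This extends to passive data and hidden Markov models (Theorem 6.3).
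- The dependence on the separation is nearly optimal, and invertibility of $P$ is not enough (Theorem 6.4).

Complete proofs are in Appendix A.

## 2 Related Works

**Latent Bandits** Maillard and Mannor (2014) study a fixed latent state, and Hong et al. (2020) let it follow a Markov chain. The finite-sample estimators of Kontorovich et al. (2013), Zhou et al. (2021) and Russo et al. (2024; 2025) require linearly independent emissions. Kwon et al. (2022) and Chen et al. (2024) avoid rank conditions when the latent variable is constant within episodes whose boundaries are known.

**Hidden Markov Models** Spectral algorithms for hidden Markov models (HMMs) assume full-rank transitions and emissions (Mossel and Roch, 2006; Hsu et al., 2012). Building on Allman et al. (2009), Alexandrovich et al. (2016) prove that an invertible ergodic $P$ and distinct emissions give *identifiability* from $2S+1$ consecutive observations. They give no finite-sample bound.

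The closest quantitative work is Sharan et al. (2017). They learn HMMs with fewer symbols than states when the emissions are random and sparse, and $P$ is sparse, well conditioned and almost free of short cycles. The last condition excludes sticky chains. They also show that random walks on dense graphs cannot be learned from polynomially many samples over a polylogarithmic alphabet.

Bhaskara et al. (2019) treat randomly perturbed emissions, and Kakade et al. (2023) use a conditional sampling oracle. Pham et al. (2026) study how emission separation enters estimation rates. To our knowledge, no polynomial bound in $S$ was known for sticky chains with arbitrary separated emissions.

**Techniques** Adding noise and extrapolating to zero noise is the idea behind simulation-extrapolation (Cook and Stefanski, 1994) and quantum error mitigation (Temme et al., 2017). We apply it to the motion of the chain. Algorithm 2 uses the classical simultaneous diagonalization of Chang (1996) and Mossel and Roch (2006). Algorithm 3 adapts the iterated tensor projection of Liu and Li (2022) and Diakonikolas and Kane (2024). The margin $\alpha_k$ below is a version of the multi-step revealing constant of Liu et al. (2022).

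## 3 Preliminaries

We write $\mathrm{Id}$ for the identity and $e_i$ for the coordinate vectors. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_2$ is the spectral norm. Running times count real arithmetic operations, and an eigendecomposition has polynomial cost.

### 3.1 Latent Bandits and Experiments

There are $S\ge2$ states, $I$ arms and $V$ reward values in $[0,1]$. In state $s$, arm $a$ gives reward $r$ with probability $O((a,r),s)$, and its mean is $\mu(a,s)$.

A *$k$-pull experiment* chooses $k$ arms, possibly adaptively and at random, and then outputs a number or a vector $X$. Its *response* $F(s_1,\dots,s_k)$ is the mean of $X$ when the $i$-th pull is answered by state $s_i$. Its *static response* is $\bar F(s)=F(s,\dots,s)$. It is *normalized* if $\mathbb E[XX^\top]\preceq\mathrm{Id}$ for every sequence of answering states. This implies $\|F\|_2\le1$.

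Let $\alpha_k$ be the largest $\alpha\ge0$ such that every vector in $[-\alpha,\alpha]^S$ is the static response of a $k$-pull experiment with output in $[-1,1]$. These responses form a compact, convex, symmetric set, so
$$\alpha_k=\min_{\|x\|_1=1}\ \max_{\bar F}\ \langle x,\bar F\rangle .\tag{1}$$
The sequence $\alpha_k$ is nondecreasing and at most $1$.

### 3.2 Markov Chains

The chain $(s_t)$ is ergodic. Its stationary distribution $\pi$ satisfies $\pi(s)\ge\pi_{\min}$, so $S\le1/\pi_{\min}$. Its mixing time is at most $\tau$, so after $j\tau$ steps it is within total variation $2^{-j}$ of $\pi$ from any start. The reversed stationary chain has transition probabilities $\pi(s')P(s',s)/\pi(s)$, and hence the same diagonal as $P$.

## 4 Sticky Switching Latent Bandits

At step $t$ the learner pulls an arm and sees a reward generated by the hidden state $s_t$. The chain is unaffected by the arms and starts from an arbitrary distribution.

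**Learning objective** Given $\varepsilon,\delta\in(0,1)$, the learner must use one trajectory to return $\widehat P$ with $\|\widehat P-P\|_\infty\le\varepsilon$, with probability at least $1-\delta$. When $O$ is unknown, all errors are measured after one common relabeling of the states. The learner knows $S$, $\pi_{\min}$, $\tau$ and the parameters of the assumptions in force. We set
$$n_0=\tau\,\varepsilon^{-2}\log(2/\varepsilon)\log(2/\delta).$$

### 4.1 Assumptions

Fix $p_0\in[1/4,1/2)$. Throughout, $C$ denotes constants that depend only on $p_0$.

**Assumption 4.1 (Stickiness).** *For some $p\in(0,p_0]$, every state satisfies $P(s,s)\ge1-p$.*

The off-diagonal entries may be dense or sparse, and the chain need not be reversible.

**Assumption 4.2 (Separation).** *There are a distribution $\xi$ on the arms and $\Delta\in(0,1]$ such that, for all $s\ne s'$,*
$$\sum_a\xi(a)\big(\mu(a,s)-\mu(a,s')\big)^2\ge\Delta^2.$$

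The threshold $1/2$ cannot be raised. Take states $(x,y)\in\{0,1\}^2$, where at each step $x$ flips with probability $q$ and $y$ is redrawn uniformly. A single Bernoulli arm has mean $y$ if $x=0$ and mean $(1+y)/3$ if $x=1$. Then $\Delta=1/3$ and $P(s,s)=(1-q)/2$, but the rewards are independent fair bits for every $q$.

## 5 Proposed Approach

### 5.1 Freezing the Chain

A learner can speed the chain up by skipping observations. If the gaps between the retained steps are geometric with mean $1-z\ge1$, the retained states have transition matrix
$$P_z=P\big(\mathrm{Id}-z(\mathrm{Id}-P)\big)^{-1}.\tag{2}$$
Only $z\le0$ can be realized. At $z=1$, however, the formula gives $\mathrm{Id}$, a chain that never moves. Stickiness makes (2) analytic on a disc containing $z=1$, so we can extrapolate to that point.

**Algorithm 1: Signed Subsampling.** *Input:* $k\ge1$ and $\eta\in(0,1/2]$.

1. Set $R=\frac12+\frac1{4p_0}$ and $\rho=\frac{R-1}3$. Let $N\ge1$ be the least integer with
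$$\frac R{R-1}\Big(\frac{1+\rho}{1+2\rho}\Big)^N(1-2pR)^{-k}\le\frac\eta2.$$
2. For $0\le i\le N$, set $z_i=-\rho i/N$ and $\lambda_i=\prod_{j\ne i}\frac{1-z_j}{z_i-z_j}$. Let $\Lambda=\sum_i|\lambda_i|$, and let $L$ be the least integer with $3^k(2/3)^L\Lambda\le\eta/2$.
3. Draw $i$ with probability $|\lambda_i|/\Lambda$, and set $w=\Lambda\,\mathrm{sign}(\lambda_i)$.
4. Let $t_1<\dots<t_k$ be the partial sums of independent geometric variables on $\{1,2,\dots\}$ with mean $1-z_i$. If $t_k>L$, reset $w=0$ and $t_j=j$ for all $j$.

To *freeze* a $k$-pull experiment, we make its pulls at times $t_1,\dots,t_k$ and multiply its output by $w$. All other steps are ignored.

### 5.2 Transition Model Estimation

The estimator uses two normalized experiments:

- A *sensor with margin $\sigma$* has output in $\mathbb R^S$, and the $S\times S$ matrix of its static responses has smallest singular value at least $\sigma$.
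- A one-pull experiment $\psi\in\mathbb R^d$ with distinct responses $\bar\psi(s)$ labels the states.

Freezing leaves a bias, but the estimator only needs the frozen sensor to stay well conditioned. The bias then cancels exactly.

**Algorithm 2: Estimation Procedure.** *Input:* a sensor with margin $\sigma$, and $\psi$. Set $\eta=\sigma/(2\sqrt S)$.

1. In a window centered at time $0$, let $Z^-$, $Z^+$ and $Z^{++}$ be the frozen sensor run at times $(-t_k,\dots,-t_1)$, $(t_1,\dots,t_k)$ and $(1+t_1,\dots,1+t_k)$, respectively. Each uses a fresh call to Algorithm 1. Run $\psi$ at time $0$.
2. By averaging over windows, with separate windows for $K'$, estimate
$$g=\mathbb E Z^-,\quad K=\mathbb E[Z^-Z^{+\top}],\quad K_j=\mathbb E[\psi_jZ^-Z^{+\top}],\quad K'=\mathbb E[Z^-Z^{++\top}].$$
Use these estimates in the remaining steps.
3. Draw $\omega$ uniformly from $[-1,1]^d$. Compute the spectral projectors $E_1,\dots,E_S$ of $B=K^{-1}\sum_j\omega_jK_j$. Let $J$ be the matrix with columns $E_sK^{-1}g$.
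4. Return $\widehat P=J^{-1}K^{-1}K'J$ and $\widehat\psi_j(s)=(J^{-1}K^{-1}K_jJ)(s,s)$. If any step is undefined, return anything.

### 5.3 Learning a Sensor

When $O$ is unknown, the sensor must be learned too. A *probe* is a normalized experiment $\phi\in\mathbb R^d$ with at most two pulls. Write $v_s$ for its static responses and $A_k$ for the $d^k\times S$ matrix with columns $v_s^{\otimes k}$. The matrix $A_k$ can have full column rank even when $d\ll S$. It is too large to store, so we compress one tensor factor at a time.

**Algorithm 3: Sensor Learning.** *Input:* a probe, $k$ and $\sigma$. Set $\zeta=\pi_{\min}\sigma^2/(4kS)$ and $W_0=1$. For $j=1,\dots,k$:

1. Form $X=(W_{j-1}\otimes\mathrm{Id}_d)(\phi_1\otimes\dots\otimes\phi_j)$ from $j$ runs of the probe, and $X'$ from $j$ further runs. Freeze the experiment $XX'^\top$ with $\eta=\zeta/2$.
2. Estimate its stationary mean within Frobenius error $\zeta/2$, and symmetrize the estimate to get $\widehat M_j$.
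3. Let the rows of $U_j$ be orthonormal eigenvectors of $\widehat M_j$ for its $S$ largest eigenvalues, or all eigenvectors if there are fewer. Set $W_j=U_j(W_{j-1}\otimes\mathrm{Id}_d)$.

Return the experiment $W_k(\phi_1\otimes\dots\otimes\phi_k)$.

Only the matrices $U_j$ are stored. Outputs are computed by the recursion $y_0=1$, $y_j=U_j(y_{j-1}\otimes\phi_j)$.

**Offline arm selection** For known $O$, maximizing $\Delta^2$ over $\xi$ is a linear program. Now draw $\lceil16\log S/\Delta^2\rceil$ arms from $\xi$. By a Chernoff bound and a union bound over pairs, with probability at least $1/2$ their empirical distribution satisfies Assumption 4.2 with $\Delta/\sqrt2$. For constant $\Delta$, logarithmically many arms therefore suffice.

## 6 Theoretical Analysis

Assumption 4.1 is in force in all the upper bounds.

### 6.1 Analysis of Algorithms 1–3

**Lemma 6.1 (Freezing).** *In Algorithm 1, $1\le\Lambda\le(e^{pk}/\eta)^C$ and $L\le C(k+\log(1/\eta))$. For every state $s$ and every function $F$ of $k$ states with $\|F\|_2\le1$,*
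$$\big\|\mathbb E[\,wF(s_{t_1},\dots,s_{t_k})\mid s_0=s\,]-F(s,\dots,s)\big\|_2\le\eta.$$

A chain that switches with probability $p$ stays put for $k$ steps with probability $e^{-\Theta(pk)}$. Freezing thus costs a polynomial in the time that an observer of the switches would spend waiting for such a run.

**Lemma 6.2.** *Let $\sigma,\beta\in(0,1]$. Suppose the sensor has $k$ pulls and margin $\sigma$, and the vectors $\bar\psi(s)$ are pairwise at least $\beta$ apart. Put $\Gamma=2kde^{pk}/(\sigma\beta\pi_{\min})$. With probability at least $0.9$, Algorithm 2 achieves, up to relabeling,*
$$\|\widehat P-P\|_\infty\le\varepsilon,\qquad\max_s\|\widehat\psi(s)-\bar\psi(s)\|_2\le\varepsilon.$$
*It uses at most $\tau\Gamma^C\varepsilon^{-2}\log(2/\varepsilon)$ steps, operations and runs of the two experiments.*

**Lemma 6.3.** *Suppose $\|A_kx\|_2\ge\sigma\|x\|_2$ for all $x$, with $\sigma\in(0,1]$. With probability at least $0.9$, Algorithm 3 returns a sensor with at most $2k$ pulls and margin $\sigma/2$. It uses at most $\tau\big(2kde^{pk}/(\sigma\pi_{\min})\big)^C$ steps and operations.*

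### 6.2 Known Observation Model

Define
$$\mathcal H_p(O)=\min_{k\ge1}\frac{e^{pk}}{\alpha_k}.$$

**Theorem 6.1.** *Let $O$ be any known observation model with distinct columns.*

*(i) The matrix $P$ can be learned in $\big(\mathcal H_p(O)/(p\,\pi_{\min})\big)^C\,n_0$ steps.*

*(ii) For $\pi_{\min}=1/(2S)$, $\tau=\lceil2/p\rceil$, $\varepsilon=p/(2S)$ and $\delta=1/4$, every adaptive learner needs at least $\sqrt{\mathcal H_p(O)}/10$ steps. The hard chains redraw their state with probability $p$ at each step, and the bound holds even if the learner is told the redrawing times in advance.*

For the parameters in (ii), the minimax sample complexity therefore lies between $\sqrt{\mathcal H_p(O)}/10$ and $(\mathcal H_p(O)\,S/p)^C$. There is no other dependence on the numbers of arms and rewards.

**Dependency on the Problem Parameters** Three bounds show how $\mathcal H_p$ behaves.

- By (1), $\alpha_1\ge\sigma_{\min}(O)/\sqrt{IS}$, so $\mathcal H_p(O)\le2\sqrt{IS}/\sigma_{\min}(O)$. The rank condition is the case $k=1$.
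- Suppose $k$ pulls identify every fixed state with probability $3/4$. The confusion matrix $M$ of the guess $\hat s$ has $\|\mathrm{Id}-M\|_\infty\le1/2$, so $\|M^{-1}\|_\infty\le2$. Outputting $(M^{-1}u)(\hat s)$ gives static response $u$. Hence $\alpha_k\ge1/2$ and $\mathcal H_p(O)\le2e^{pk}$. In particular, $\mathcal H_p(O)$ is finite when the columns are distinct.
- Under Assumption 4.2, draw arms from $\xi$ and guess by maximum likelihood. The Bhattacharyya bound gives error at most $S(1-\Delta^2/2)^k$. Hence $\mathcal H_p(O)\le4(4S)^{2p/\Delta^2}$.

### 6.3 Unknown Observation Model

**Theorem 6.2.** *Under Assumption 4.2, with $O$ unknown, the matrix $P$ and every entry of $O$ can be learned to accuracy $\varepsilon$, with probability $1-\delta$, using at most*
$$\big(S^{1/\Delta}\,IV/\pi_{\min}\big)^C\,n_0$$
*steps and operations.*

**Continuous Reward Distributions** Replace a reward $r\in[0,1]$ by a Bernoulli variable with mean $r$. This preserves Assumption 4.2, so $P$ and $\mu$ are learned with $V=2$. No split points have to be chosen.

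The method also works without control over the arms.

**Theorem 6.3.** *(i) Let $Y_t\in\mathbb R^d$ be the observations of an HMM with unknown emission distributions. Suppose $\mathbb E[Y_tY_t^\top\mid s_t]\preceq\mathrm{Id}$, and the emission means are pairwise at least $\Delta\in(0,1]$ apart. Then $P$ and the means can be learned with $(S^{1/\Delta^2}d/\pi_{\min})^Cn_0$ observations and operations.*

*(ii) Suppose the arms are drawn independently from a known $\xi$, and define $\mathcal H_p^\xi(O)$ using only experiments of this kind. Given any bound $\mathcal H\ge\mathcal H^\xi_p(O)$, but not $O$, the matrix $P$ can be learned with*
$$\big(\mathcal H^{1+(\log V)/p}\,IV/(p\,\pi_{\min})\big)^Cn_0$$
*steps and operations. For the parameters of Theorem 6.1(ii), at least $\sqrt{\mathcal H_p^\xi(O)}/10$ steps are needed even when $O$ is known.*

For an example of (i), take emissions on $d$ symbols with all probabilities at most $b/d$ and pairwise $\ell_1$ distances at least $c\le1$. Encoding symbol $i$ as $\sqrt{d/b}\,e_i$ gives $\Delta=c/\sqrt b$. Constant $b$ and $c$ are possible with $d=O(\log S)$.

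Part (ii) needs no separation assumption. For fixed $p$ and $V$, it shows that knowledge of $O$ and unlimited computation together save at most a polynomial on such data.

### 6.4 Lower Bounds

**Theorem 6.4.** *(i) Let $\Delta\le1/30$, $d\ge1$ and $S=\lceil(5\Delta)^{-d}\rceil$. Some model with $d$ Bernoulli arms satisfies Assumption 4.2 and*
$$\mathcal H_p(O)\ge S^{\,p/(30\Delta\log(1/\Delta))}.$$

*(ii) For infinitely many $S$, there are a known model with fewer than $S$ Bernoulli arms and two non-sticky chains with the following properties. Assumption 4.2 holds with $\Delta=1/20$. Both chains have $\|P^{-1}\|_\infty\le2$, $\tau\le11$ and all entries at least $1/(16S)$. Achieving error below $1/(4S)$ with probability $3/4$ on both requires at least $\frac12(8/7)^{\sqrt{S/8}}$ steps.*

For constant $p$, part (i) and Theorem 6.1(ii) show that the exponent in Theorem 6.2 is optimal up to a factor $O(\log(1/\Delta))$. Part (ii) shows that the identifiability conditions of Alexandrovich et al. (2016) do not give polynomial sample complexity, even with constant margins.

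### 6.5 Regret

Let $b_t$ be the distribution of $s_t$ given the past, computed with the true model. The regret against the belief oracle is $\sum_{t\le T}\big[\max_a\langle\mu(a,\cdot),b_t\rangle-\langle\mu(a_t,\cdot),b_t\rangle\big]$.

**Corollary 6.1.** *Suppose $O$ is known, Assumption 4.2 holds, and all entries of $P$ are at least $P_{\min}>0$. With probability $1-\delta$, an Explore then Commit strategy has regret at most*
$$\big(S^{1/\Delta}IV/P_{\min}\big)^C\,T^{2/3}\log(2T)\log(2/\delta).$$

This recovers the rate of Russo et al. (2024), up to logarithms, without their rank assumption.

## 7 Discussion and Conclusions

For a sticky chain, the difficulty of learning the dynamics is determined, up to a polynomial, by how well the arms distinguish the states when nothing moves. Full rank is the special case in which one pull is enough.

Several questions remain. The constant $C$ is not optimized and grows as $p_0$ approaches $1/2$, so we make no claim about practical performance. Theorem 6.1(i) does not bound the cost of finding the best experiments for a general $O$. A factor $\log(1/\Delta)$ separates the exponents in Theorems 6.2 and 6.4. Finally, we do not know whether polynomial bounds hold when each pair of states is separated by some arm, but no single $\xi$ gives constant separation.

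# A Theoretical Results

## A.1 Proof of Lemma 6.1

By testing against unit vectors, we may assume that $F$ is real with $|F|\le1$. We have $\|\mathrm{Id}-P\|_\infty\le2p$, $R>1$ and $2pR\le p_0+\frac12<1$. Thus $P_z$ is analytic on a neighborhood of the disc $|z|\le R$, and on that disc $\|P_z\|_\infty\le(1-2pR)^{-1}$. The function
$$\Phi(z)=\sum_{x_1,\dots,x_k}P_z(s,x_1)P_z(x_1,x_2)\cdots P_z(x_{k-1},x_k)\,F(x_1,\dots,x_k)$$
is therefore analytic, with $|\Phi|\le(1-2pR)^{-k}\le e^{Cpk}$ on the disc. Also $\Phi(1)=F(s,\dots,s)$.

For $z\le0$, put $q=-z/(1-z)$. A geometric gap with mean $1-z$ has transition matrix
$$\sum_{j\ge1}(1-q)q^{j-1}P^j=(1-q)P(\mathrm{Id}-qP)^{-1}=P_z.$$
Without the reset in step 4, the expectation in the lemma is thus $\sum_i\lambda_i\Phi(z_i)$. This is the value at $1$ of the Lagrange interpolant of $\Phi$. Hermite's remainder formula gives
$$\Phi(1)-\sum_i\lambda_i\Phi(z_i)=\frac1{2\pi\mathrm i}\oint_{|z|=R}\frac{\Phi(z)}{z-1}\prod_{j=0}^N\frac{1-z_j}{z-z_j}\,dz.$$
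Each factor of the product has modulus at most $(1+\rho)/(R-\rho)=(1+\rho)/(1+2\rho)<1$. By the choice of $N$, the remainder is at most $\eta/2$, and $N\le C(pk+\log(1/\eta))$.

The weights $\lambda_i$ sum to $1$, and
$$\Lambda\le\sum_{i=0}^N\frac{(1+\rho)^N(N/\rho)^N}{i!\,(N-i)!}\le\Big(\frac{2e(1+\rho)}\rho\Big)^N\le(e^{pk}/\eta)^C.$$
The bound on $L$ follows.

A geometric variable $X$ with mean at most $2$ satisfies $\mathbb E(3/2)^X\le3$. Hence $\Pr(t_k>L)\le3^k(2/3)^L$, and the reset changes the expectation by at most $\eta/2$. ∎

## A.2 Averaging along One Trajectory

**Lemma A.1.** *Suppose a procedure of bounded duration outputs $X$, with $\mathbb E_\pi\|X\|_2^2\le M$ when started from $\pi$. Repeat it $m=\lceil2M/(\delta'\zeta^2)\rceil$ times, ignoring $\tau\lceil\log_2(2m/\delta')\rceil$ steps before each repetition. Conditionally on any past, the average is within $\zeta$ of $\mathbb E_\pi X$ with probability at least $1-\delta'$.*

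*Proof.* Given its past, each repetition starts within total variation $\delta'/(2m)$ of $\pi$. The repetitions can therefore be coupled with independent stationary ones, except with probability $\delta'/2$. Chebyshev's inequality accounts for the other $\delta'/2$. ∎

## A.3 Proof of Lemma 6.2

**Exact moments.** Consider a stationary window. Let $G$ and $H$ be the matrices whose $s$-th rows are $\mathbb E[Z^+\mid s_0=s]^\top$ and $\mathbb E[Z^-\mid s_0=s]^\top$.

The pull times are drawn in advance, and the chain is unaffected by the arms. Given the times and the state path, the mean output of the sensor is therefore its response at the sampled states. This holds even if the sensor is adaptive.

Apply Lemma 6.1 to $P$. Apply it also to the reversed chain, with the arguments of the response in reverse order. Every row of $G$ and $H$ is then within $\eta$ of the corresponding static response. Since $\sqrt S\eta=\sigma/2$,
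$$\|G\|_2,\|H\|_2\le2\sqrt S,\qquad\|G^{-1}\|_2,\|H^{-1}\|_2\le2/\sigma.\tag{3}$$

Put $\Pi=\mathrm{diag}(\pi)$ and $D_j=\mathrm{diag}(\bar\psi_j(s))_s$. The past, the pull at time $0$ and the future are independent given $s_0$. Therefore
$$g=H^\top\Pi\mathbf 1,\quad K=H^\top\Pi G,\quad K_j=H^\top\Pi D_jG,\quad K'=H^\top\Pi PG,$$
and so
$$K^{-1}g=G^{-1}\mathbf 1,\qquad K^{-1}K_j=G^{-1}D_jG,\qquad K^{-1}K'=G^{-1}PG.$$

The eigenvalues of $B$ are $\vartheta_s=\langle\omega,\bar\psi(s)\rangle$. Any two vectors $\bar\psi(s),\bar\psi(s')$ differ by at least $\beta/\sqrt d$ in some coordinate. Conditioning on the other coordinates of $\omega$ gives $\Pr(|\vartheta_s-\vartheta_{s'}|\le\gamma)\le\gamma\sqrt d/\beta$. With $\gamma=\beta/(10S^2\sqrt d)$, all eigenvalue gaps exceed $\gamma$ with probability at least $0.95$.

On this event, $E_s=G^{-1}e_se_s^\top G$ up to relabeling. Thus $J=G^{-1}$, and step 4 returns exactly $P$ and $\bar\psi$.

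**Stability.** Let $c$ denote absolute constants. By (3), every matrix formed or inverted in the exact computation has norm at most $\Gamma^c$, as does every inverse taken. Sums and products amplify small errors by at most $\Gamma^c$. So does inversion, because $\|\widehat M-M\|_2\le1/(2\|M^{-1}\|_2)$ implies
$$\|\widehat M^{-1}-M^{-1}\|_2\le2\|M^{-1}\|_2^2\,\|\widehat M-M\|_2.$$

For the projectors, put $\kappa=\|G\|_2\|G^{-1}\|_2$. On each circle $|z-\vartheta_s|=\gamma/3$, the resolvent of $B$ has norm at most $3\kappa/\gamma$. Suppose $\|\widehat B-B\|_2\le\gamma/(6\kappa)$. Then every matrix on the segment from $B$ to $\widehat B$ has resolvent norm at most $6\kappa/\gamma$ on these circles. Each circle therefore encloses exactly one eigenvalue of $\widehat B$, which is real by conjugate symmetry. Integrating the resolvent identity around the circle gives
$$\|\widehat E_s-E_s\|_2\le(6\kappa^2/\gamma)\,\|\widehat B-B\|_2.$$

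The computation composes a bounded number of these operations. It is thus enough to estimate all moments to accuracy $\zeta=\varepsilon\Gamma^{-c}$.

**Sampling.** By normalization and conditional independence, each of the $O(dS^2)$ averaged entries has second moment at most $\Lambda^4\le\Gamma^C$. A window lasts at most $2L+2\le\Gamma^C$ steps. Lemma A.1, with $\delta'=1/40$ for each of the two kinds of window, completes the proof. ∎

## A.4 Proof of Lemma 6.3

Given the answering states, the runs of the probe are independent, so their tensor product is normalized. Each $W_j$ has orthonormal rows. Hence $X$, $X'$ and the returned experiment are normalized.

At stage $j$, condition on the earlier stages and put $x_s=(W_{j-1}\otimes\mathrm{Id}_d)v_s^{\otimes j}$. The response of $XX'^\top$ has Frobenius norm at most $1$, and its static response is $x_sx_s^\top$. The frozen output has at most $(Sd)^2$ entries, each with second moment at most $\Lambda^2$. Lemma 6.1 and Lemma A.1 with $\delta'=1/(10k)$ give, within the stated cost,
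$$\|\widehat M_j-M_j\|_2\le\zeta,\qquad M_j=\sum_s\pi(s)x_sx_s^\top.$$
With probability at least $0.9$, this holds at all $k$ stages.

Since $M_j$ has rank at most $S$, Weyl's inequality bounds every discarded eigenvalue of $\widehat M_j$ by $\zeta$. For a unit vector $u$ orthogonal to the rows of $U_j$, it follows that
$$\pi_{\min}\langle u,x_s\rangle^2\le u^\top M_ju\le2\zeta.$$
Thus $\|x_s\|_2^2-\|U_jx_s\|_2^2\le2\zeta/\pi_{\min}$. Using $\|v_s\|_2\le1$, induction on $j$ gives
$$\|v_s^{\otimes j}\|_2^2-\|W_jv_s^{\otimes j}\|_2^2\le2j\zeta/\pi_{\min}.$$

The matrix $A_k^\top A_k-(W_kA_k)^\top W_kA_k$ is positive semidefinite, and its trace is at most $2kS\zeta/\pi_{\min}=\sigma^2/2$. Hence $(W_kA_k)^\top W_kA_k\succeq(\sigma^2/2)\,\mathrm{Id}$. In particular, $W_k$ has exactly $S$ rows and the margin is at least $\sigma/2$. One evaluation of the sensor takes $O(kS^2d)$ operations. ∎

## A.5 Proofs of the Upper Bounds

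**Confidence.** Each construction below ends with Algorithm 2 and succeeds with probability at least $0.8$ from any initial state. Run it $O(\log(2/\delta))$ times at accuracy $\varepsilon'=\varepsilon\beta/9$.

Say that two outputs agree if matching their vectors $\widehat\psi(s)$ by nearest neighbor gives a bijection under which they differ by at most $2\varepsilon'$, in the norms of Lemma 6.2. Any two successful outputs agree. By Azuma's inequality, a majority of the runs succeed with probability $1-\delta$. In that case some output agrees with a majority, and every such output has error at most $3\varepsilon'$. It remains to construct the sensor and $\psi$ in each setting.

**Proof of Theorem 6.1(i).** Let $k$ attain $\mathcal H=\mathcal H_p(O)$. Then $e^{pk}\le\mathcal H$, $1/\alpha_k\le\mathcal H$ and $k\le\mathcal H/p$.

For the sensor, draw a state $s$ uniformly. Run an experiment with output $f\in[-1,1]$ and static response $\alpha_ke_s$, and output $fe_s$. This sensor is normalized, and its static response matrix is $(\alpha_k/S)\,\mathrm{Id}$.

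For each pair $s\ne s'$, some experiment with output in $[-1,1]$ has $\bar F(s)-\bar F(s')=2\alpha_k$. Coupling its pulls one at a time shows that some arm has reward distributions at total variation distance at least $\alpha_k/k$ in the two states.

Let $\psi$ draw one of the $d=\binom S2$ pairs uniformly, say the $j$-th, and pull its arm. It outputs $e_j$ times the indicator of an event attaining that distance. This gives $\beta=\alpha_k/(kd)$.

Lemma 6.2 now gives the bound. The labels are recovered by matching each $\widehat\psi(s)$ to the nearest of the known vectors $\bar\psi(s')$. ∎

**Proof of Theorem 6.2.** The probe draws $a\sim\xi$, pulls it twice to get rewards $r,r'$, and outputs
$$\phi=\frac1{\sqrt3}\Big(1,\ \frac{r\,e_a}{\sqrt{\xi(a)}},\ rr'\Big)\in\mathbb R^{I+2}.$$
For $u=(u_0,u_1,u_2)$ we have $\langle u,\phi\rangle^2\le u_0^2+u_1(a)^2/\xi(a)+u_2^2$, so the probe is normalized. With $m_s=(\sqrt{\xi(a)}\,\mu(a,s))_a$, its static response is
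$$v_s=\tfrac1{\sqrt3}\big(1,\ m_s,\ \|m_s\|_2^2\big).$$
Here $\|m_s\|_2\le1$, and $\Delta\le\|m_s-m_{s'}\|_2\le1$ for $s\ne s'$.

Define $f=\sqrt3\,(1,0,0)$ and $f_s=\sqrt3\,(1+\Delta^2-\|m_s\|_2^2,\ 2m_s,\ -1)$. Both have norm at most $\sqrt{27}$, and
$$\langle f,v_{s'}\rangle=1,\qquad\langle f_s,v_{s'}\rangle=1+\Delta^2-\|m_s-m_{s'}\|_2^2.$$
The second quantity equals $1+\Delta^2$ when $s'=s$, and lies in $[0,1]$ otherwise.

Take $k=\lceil\log(4S)/\Delta\rceil$, and let $\mathsf T_k(y)=\sum_jc_jy^j$ be the Chebyshev polynomial. Its recurrence gives $\sum_j|c_j|\le3^k$. We have $|\mathsf T_k|\le1$ on $[0,1]$. Since $\cosh\Delta\le1+\Delta^2$, also $\mathsf T_k(1+\Delta^2)\ge\cosh(k\Delta)\ge2S$.

Let $\Theta$ be the matrix with columns $\sum_jc_j\,f_s^{\otimes j}\otimes f^{\otimes(k-j)}$. Each column has norm at most $(3\sqrt{27})^k\le16^k$. The entries of $\Theta^\top A_k$ are $\mathsf T_k(\langle f_s,v_{s'}\rangle)$. They are at least $2S$ on the diagonal and at most $1$ in modulus elsewhere. Therefore
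$$\|A_kx\|_2\ge\frac{\|\Theta^\top A_kx\|_2}{\|\Theta\|_2}\ge\frac{S\|x\|_2}{\sqrt S\,16^k}\ge16^{-k}\|x\|_2.$$
Lemma 6.3 provides a sensor with margin $16^{-k}/2$.

For $\psi$, pull a uniform arm and output $e_{(a,r)}\in\mathbb R^{IV}$, so that $\bar\psi(s)=O(\cdot,s)/I$. Each pair of states differs by at least $\Delta$ in the mean of some arm, so we may take $\beta=\Delta/(I\sqrt V)$. Apply Lemma 6.2 at accuracy $\varepsilon/I$. Since $16^k\le S^{C/\Delta}$ and $1/\Delta\le S^{1/\Delta}$, the theorem follows. ∎

**Proof of the upper bounds in Theorem 6.3.** Lemmas 6.1–6.3 do not use finiteness of the observation space. In both parts we use a one-pull probe and take $\psi=\phi$. If $\sigma$ is as in Lemma 6.3, we may take $\beta=\sigma/k$, because
$$\sigma\le\|v_s^{\otimes k}-v_{s'}^{\otimes k}\|_2\le k\|v_s-v_{s'}\|_2.$$
It remains to choose $k$ and $\sigma$.

*(i)* The probe $\phi=(1,Y)/\sqrt2$ is normalized. Let $m_s$ be the emission means, $u=(1,m_s)$ and $u'=(1,m_{s'})$, with $s\ne s'$. Lagrange's identity gives
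$$\|u\|_2^2\|u'\|_2^2-\langle u,u'\rangle^2\ge\|m_s-m_{s'}\|_2^2\ge\Delta^2.$$
Since $\|u\|_2^2,\|u'\|_2^2\le2$, the squared cosine between $v_s$ and $v_{s'}$ is at most $1-\Delta^2/4$.

For $k=\lceil8\log(2S)/\Delta^2\rceil$, distinct columns of $A_k$ thus have cosine at most $1/(2S)$ in modulus. Their norms are at least $2^{-k/2}$. By diagonal dominance, $\sigma=2^{-(k+1)/2}$ is valid.

*(ii)* The probe $\phi=e_{(a,r)}/\sqrt{\xi(a)}$ is normalized. Take $k=\lfloor(\log\mathcal H)/p\rfloor$. This is at least the minimizer defining $\mathcal H^\xi_p(O)$, so the corresponding margin satisfies $\alpha_k^\xi\ge1/\mathcal H$. By (1) and the Cauchy–Schwarz inequality,
$$\alpha_k^\xi\|x\|_1\le\sum_{a_{1:k},\,r_{1:k}}\ \prod_i\xi(a_i)\,\Big|\sum_sx_s\prod_iO((a_i,r_i),s)\Big|\le V^{k/2}\|A_kx\|_2.$$
Hence $\sigma=V^{-k/2}/\mathcal H$ is valid. ∎

## A.6 Proofs of the Lower Bounds

**Lemma A.2.** *Let $Q$ be a stochastic matrix and $\nu^\pm$ two distributions, written as rows. Consider the chains $P^\pm=(1-q)Q+q\mathbf 1\nu^\pm$, started from $\nu^\pm$. Suppose every strategy making $k$ consecutive pulls on the chain $Q$ has transcript laws within total variation $\theta$ under the two starts $\nu^\pm$. Then a learner whose error is below $\frac12\|P^+-P^-\|_\infty$ with probability $3/4$ on both chains needs*
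$$n\ge\frac1{2\big(\theta+(1-q)^k\big)}$$
*steps, even if it is told the times at which the state is redrawn from $\nu^\pm$.*

*Proof.* Generate both chains with the same redrawing times, which occur independently with probability $q$. These times split the $n$ steps into at most $n$ segments. Some segment is longer than $k$ with probability at most $n(1-q)^k$.

Otherwise, condition on the times. Given the transcript so far, the learner's behavior in the next segment is a strategy with at most $k$ pulls on a fresh copy of the chain $Q$. Coupling segment by segment, the two transcripts differ with probability at most $n\theta$.

The total variation distance is thus at most $n(\theta+(1-q)^k)$. Success on both chains requires it to be at least $1/2$. ∎

**Proof of Theorem 6.1(ii).** For a vector $y$ with zero sum and $\|y\|_1=1$, set $\nu^\pm(s)=(1\pm y_s)/S$, $Q=\mathrm{Id}$ and $q=p$. Since $|y_s|\le1/2$, both chains are sticky and have the stated $\pi_{\min}$ and $\tau$. Also $\|P^+-P^-\|_\infty=2p/S$.

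Write $\mathcal H=\mathcal H_p(O)$. If $\mathcal H<16$, any such $y$ works, because at least one step is needed. Otherwise take $k=\lceil(\log\mathcal H)/(2p)\rceil$. Then
$$(1-p)^k\le\mathcal H^{-1/2},\qquad\alpha_k\le e^{pk}/\mathcal H\le2\mathcal H^{-1/2}\le\tfrac12.$$

Let $x$ attain the minimum in (1). Constant outputs show that $|\sum_sx_s|\le\alpha_k$. Subtract from $x$ its average to get $x'$ with zero sum and $\|x-x'\|_1\le\alpha_k$. Then $\|x'\|_1\ge1/2$ and $\max_{\bar F}\langle x',\bar F\rangle\le2\alpha_k$.

With $y=x'/\|x'\|_1$, the distance between $k$-pull transcripts is at most
$$\theta=\tfrac12\max_{\bar F}\langle\nu^+-\nu^-,\bar F\rangle\le4\alpha_k/S\le4\mathcal H^{-1/2}.$$
Lemma A.2 gives $n\ge\sqrt{\mathcal H}/10$.

The same argument, applied to the one-armed model whose observation is the pair $(a,r)$, proves the lower bound in Theorem 6.3(ii). ∎

**Proof of Theorem 6.4(i).** A ball of radius $\Delta\sqrt d$ in $\mathbb R^d$ has volume at most $(\sqrt{2\pi e}\,\Delta)^d<(5\Delta)^d$. A maximal $\Delta\sqrt d$-separated subset of $[0,1]^d$ therefore has at least $S$ points. Use $S$ of them as the mean vectors of $d$ Bernoulli arms, with $\xi$ uniform.

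Let $k=\lfloor d/(30\Delta)\rfloor\ge d$. The static response of a $k$-pull experiment is a polynomial of degree at most $k$ in the mean vector. Such polynomials form a space of dimension
$$\binom{k+d}d\le(2ek/d)^d<(5\Delta)^{-d}\le S.$$
Hence $\alpha_k=0$, and $\mathcal H_p(O)\ge e^{p(k+1)}\ge e^{pd/(30\Delta)}$. The claim follows from $S\le\Delta^{-d}$. ∎

**Proof of Theorem 6.4(ii).** Let $\ell$ be a power of two. Let $h_1,\dots,h_{4\ell}\in\{\pm1\}^{4\ell}$ be the rows of a Hadamard matrix. There are $4\ell$ Bernoulli arms, and $\xi$ is uniform.

*States and rewards.* The states are pairs $(i,j)$ with $1\le i\le4\ell$ and level $j\in\{0,\dots,\ell\}$. Thus $S=4\ell(\ell+1)\le8\ell^2$.

Assign distinct pairs $\{u,v\}\subset\{1,\dots,4\ell\}$ to the states of positive level, which is possible since $4\ell^2\le\binom{4\ell}2$. Do this so that $\{1,2\},\{3,4\},\{1,3\},\{2,4\}$ occur at level $1$.

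Put $m(i,0)=h_i$, and $m(s)=-(h_u+h_v)/12$ when $s$ carries the pair $\{u,v\}$. Let $\mu(a,s)=(1+m_a(s))/2$. By orthogonality, Assumption 4.2 holds with separation $\sqrt2/24>1/20$.

*Transitions.* For $s=(i,j)$, let $s^+=(i,\ j+1\bmod(\ell+1))$. From level $\ell$, the chain $Q$ moves to $s^+$. From a lower level, it moves to $s^+$ with probability $6/7$, and to each of $(u,0)$ and $(v,0)$ with probability $1/14$, where $\{u,v\}$ is the pair of $s^+$. For every $s$ below level $\ell$,
$$\sum_{s'}Q(s,s')\,m(s')=-\frac67\cdot\frac{h_u+h_v}{12}+\frac{h_u+h_v}{14}=0.\tag{4}$$

Start $Q$ at a state $s$ of level $1$. The level rises by at most one per step, so the first $\ell-1$ states are below level $\ell$. By (4), rewards $2,\dots,\ell$ are fair bits given the past, whichever arms are pulled. The law of any $\ell$-pull transcript is therefore an affine function of $m(s)$.

*The two chains.* Let $y$ equal $1/2$ on the states carrying $\{1,2\}$ and $\{3,4\}$, equal $-1/2$ on those carrying $\{1,3\}$ and $\{2,4\}$, and vanish elsewhere. Then $\sum_sy_s=0$ and $\sum_sy_sm(s)=0$.

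Take $\nu^\pm(s)=(1\pm y_s)/S$ and $q=1/8$. Lemma A.2 applies with $k=\ell$ and $\theta=0$, and $\|P^+-P^-\|_\infty=1/(2S)$. Hence $n\ge\frac12(8/7)^\ell$.

Each $P^\pm$ is $3/4$ times a permutation matrix plus $1/4$ times a stochastic matrix, so $\|(P^\pm)^{-1}\|_\infty\le2$. All entries are at least $1/(16S)$. Finally, $(7/8)^{11}<1/4$ gives $\tau\le11$. ∎

## A.7 Proof of Corollary 6.1

We may take $\pi_{\min}=P_{\min}$ and $\tau=\lceil1/P_{\min}\rceil$. Apply Theorem 6.2 with $\varepsilon=\Delta T^{-1/3}/(3V)$. Two columns of $O$ differ by at least $\Delta/V$ in some entry, so the estimated columns determine the labels. Project each row of $\widehat P$ onto the simplex in $\ell_1$, which at most doubles the error. Then act greedily on the belief $\widehat b_t$ computed from the whole history with $\widehat P$.

We use Proposition E.6 of Russo et al. (2024). It states that, along any history, the beliefs computed from the same prior with $P$ and $\widehat P$ satisfy
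$$\|b_t-\widehat b_t\|_1\le\big(4S(1-P_{\min})^2/P_{\min}^3+\sqrt S\big)\,\|P-\widehat P\|_F.$$
Each exploration step costs at most $1$, and each later step costs at most $2\|b_t-\widehat b_t\|_1$. Since $\|P-\widehat P\|_F\le2\sqrt S\,\varepsilon$, summing over the two phases gives the bound. ∎
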